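# The feasible active set method can take exponential time on quadratic problems of bounded condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hungerländer and Rendl made the primal-dual active set method finite for strictly convex quadratic problems with simple bounds, and left open whether their method is polynomial. We show that it needs exponentially many linear solves in the worst case, even if the bandwidth and the condition number of the Hessian are bounded by a (large) absolute constant. For the recursion rule of their implementation, the data can be taken from a fixed finite set, and the run is unchanged by all perturbations below a constant size in the maximum row sum norm. Hence the smoothed complexity of this implementation is not polynomial. A second family, for which no such stability is claimed, forces exponentially many descent steps and so defeats every recursion rule. A stable exponential bound also holds for the block pivoting method of Júdice and Pires. For condition numbers up to 2.9, in contrast, the method of Hungerländer and Rendl stops after $O(n\log n)$ iterations.

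**Key words.** primal-dual active set methods; quadratic programming; block principal pivoting; worst-case complexity; smoothed analysis

## 1 Introduction

We study active set methods for the problem

$$\min_x\ J(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\ge0, \tag{1}$$

where $Q$ is symmetric and positive definite of order $n$. Bounds of the form $x\le b$ are reduced to (1) by substituting $b-x$ for $x$, which affects neither $Q$ nor the multipliers nor the active sets.

The method of Kunisch and Rendl [14] (KR-Algorithm) guesses the active set, solves a linear system and corrects all wrong signs at once. It is a semismooth Newton method [9] and is very fast in practice, but it may cycle [1, 3]. Two remedies preserve its combinatorial character. Júdice and Pires [11] fall back on the single pivots of Murty [15], a safeguard that is used for instance in [12, 18]. Hungerländer and Rendl [10] restore primal feasibility in every iteration and solve a smaller problem recursively when the objective fails to decrease. In their experiments this modified KR-Algorithm never recursed to a depth above four. They prove finiteness and note that they cannot guarantee a polynomial running time [10, Remark 6].

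Exponential examples for pivoting methods go back to Klee and Minty [13]. Murty [16] gave such examples for complementary pivot methods, and Fathi [7] obtained them with symmetric positive definite matrices whose condition number grows with $n$. Wolfe's method is treated in [4, 6]. Papadopoulos and Hintermüller [17] study iteration counts of the KR-Algorithm that double with each mesh refinement, which is polynomial growth in $n$.

Two explanations are commonly offered for the rarity of exponential runs. One is that they require bad conditioning. The other is that noise destroys them, as Spielman and Teng [19] proved for the shadow vertex simplex method. The closest earlier results against the second explanation that we know are the smoothed lower bounds of Christ and Yannakakis [2] for policy iteration.

Our main goal is to settle the question from [10] in a form that excludes both explanations. All our hard problems have bandwidth and condition number bounded independently of $n$, and the runs start from the full active set, as recommended in [10].

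- With the recursion rule implemented in [10], the method needs $2^{\Omega(n)}$ solves throughout a neighbourhood of constant radius of a problem with bounded data (Theorem 6).
- On a second family it makes $2^{\Omega(n)}$ iterations, each of which strictly decreases $J$. No change to the recursion can therefore make it polynomial (Theorem 11).
- A stable exponential bound holds for the method of Júdice and Pires as well (Theorem 12).

We know of no earlier superpolynomial lower bound for the modified KR-Algorithm, even without restrictions on $Q$.

The first construction exploits that a subproblem is started from a rejected trial point. The objective may rise at that moment, so every level of the recursion can work at the same scale. The second construction makes the feasibility loop simulate a network of threshold gates. Simulating circuits by pivoting rules is a known idea, see [8]. Here it has to be done with bounded condition number and with descent in every step.

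Section 2 recalls the algorithm and provides three tools. Sections 3 and 4 contain the two constructions. Section 5 treats the method of Júdice and Pires and small condition numbers.

**Notation:** We put $\mathcal N=\{1,\dots,n\}$ and write $x_{\mathcal A}$ and $Q_{\mathcal A}$ for subvectors and principal submatrices. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the maximum and maximum row sum norms by $\|\cdot\|_\infty$. A symmetric matrix is **$C$-regular** if its bandwidth is at most $C$ and its eigenvalues lie in $[1/C,C]$. Additive constants in $J$ are irrelevant, and arithmetic is exact.

## 2 The modified KR-Algorithm from [10]

For $\mathcal A\subseteq\mathcal N$ we write $[x,\alpha]=\mathrm{KKT}(\mathcal A)$ for the solution of

$$\alpha=Qx+q,\qquad x_{\mathcal A}=0,\qquad \alpha_{\mathcal N\setminus\mathcal A}=0 .$$

Computing it counts as one **solve**. The set $\mathcal A$ is **primal feasible** if $x\ge0$, and **optimal** if also $\alpha\ge0$. The primal feasible set $\mathrm{cl}(\mathcal B)$ is the result of the loop

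$$\textbf{while }\mathcal B\text{ is not primal feasible:}\quad x=\mathrm{KKT}(\mathcal B),\quad \mathcal B\leftarrow\mathcal B\cup\{i:x_i\le0\}. \tag{2}$$

The algorithm is stated in Table 1.

| Modified KR-Algorithm with starting set $\mathcal S$ |
|---|
| $\mathcal A\leftarrow\mathrm{cl}(\mathcal S)$. While $\mathcal A$ is not optimal, repeat the following iteration. |
| $[x,\alpha]=\mathrm{KKT}(\mathcal A)$, $\ \mathcal B_s=\{i\in\mathcal A:\alpha_i\ge0\}$, $\ \mathcal B=\mathrm{cl}(\mathcal B_s)$, $\ [y,\beta]=\mathrm{KKT}(\mathcal B)$. |
| **Case 1:** $J(y)<J(x)$. Set $\mathcal A\leftarrow\mathcal B$. |
| **Case 2:** $J(y)\ge J(x)$ and $\mathcal A$ has one element. Remove its bound and solve recursively. |
| **Case 3:** otherwise. Choose $\emptyset\ne\mathcal A_0\subset\mathcal A$ omitting some $i$ with $\alpha_i<0$. Fix $x_{\mathcal A_0}=0$, find the optimal set $\mathcal B_0$ of the remaining problem recursively, and set $\mathcal A\leftarrow\mathcal A_0\cup\mathcal B_0$. |

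Table 1: The algorithm from [10].

The implementation in [10, Remark 3] uses what we call the **standard rule**. If $\mathcal B_s\ne\emptyset$ in Case 3, it takes $\mathcal A_0=\mathcal B_s$ and starts the subproblem from $\{i\in\mathcal B\setminus\mathcal B_s:\beta_i\ge0\}$. No other kind of recursive call will occur in our exponential runs. When describing a subproblem we list its fixed variables together with its active ones, so that every solve is a solve for the original problem.

The first tool localizes the change in the objective.

**Lemma 1.** *If $[x,\alpha]=\mathrm{KKT}(\mathcal A)$ and $[y,\beta]=\mathrm{KKT}(\mathcal B)$, then*

$$2\,(J(y)-J(x))=\sum_{i\in\mathcal A\setminus\mathcal B}y_i\alpha_i-\sum_{i\in\mathcal B\setminus\mathcal A}x_i\beta_i .$$

*Proof.* The left side equals $(y-x)^\top(\alpha+\beta)$, and $x^\top\alpha=y^\top\beta=0$. □

Consider any method whose decisions depend only on signs and on comparisons of objective values. We say that a run, or an initial part of it, has **margin** $1/C$ if the following holds.

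1. All computed pairs satisfy $\|x\|_\infty,\|\alpha\|_\infty\le C$.
2. Every inspected value of an inactive variable, or of the multiplier of an active one, has modulus at least $1/C$.
3. Every comparison satisfies $|J(y)-J(x)|\ge|\mathcal A\triangle\mathcal B|/C$.

**Lemma 2.** *For every $C\ge1$ there is $\eta>0$ with the following property. Let $Q$ be $C$-regular, let $E$ be symmetric, and let $\|E\|_\infty,\|e\|_\infty\le\eta$. Then $Q+E$ is positive definite, and a run on $(Q,q)$ with margin $1/C$ is reproduced set by set on $(Q+E,q+e)$.*

*Proof.* Definiteness follows from $\|E\|\le\|E\|_\infty$. For any index set $\mathcal I$ we have

$$Q_{\mathcal I}^{-1}=C^{-1}\sum_{j\ge0}(I-Q_{\mathcal I}/C)^j .$$

The $j$-th power has spectral norm at most $(1-C^{-2})^j$ and at most $2Cj+1$ nonzeros per row. Hence $\|Q_{\mathcal I}^{-1}\|_\infty\le C'$ with $C'$ depending only on $C$ (compare [5]). For $\eta\le1/(2C')$ we get $\|(Q+E)_{\mathcal I}^{-1}\|_\infty\le2C'$.

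If $\mathcal I$ is the inactive set of a solve, the perturbation changes $x_{\mathcal I}$ by $-(Q+E)_{\mathcal I}^{-1}(Ex+e)_{\mathcal I}$. So every entry of $x$ and $\alpha$ changes by $O(\eta)$. By Lemma 1, $J(y)-J(x)$ changes by $O(\eta)\,|\mathcal A\triangle\mathcal B|$. For small $\eta$ no decision is affected. □

The third tool lets the full active set imitate any starting set $\mathcal S$. Put $\sigma_i=1$ for $i\in\mathcal S$ and $\sigma_i=-1$ otherwise, and consider

$$\hat J(x,z)=J(x)+\tfrac12\sum_{i}(z_i-M-\sigma_ix_i)^2,\qquad x,z\ge0. \tag{3}$$

**Lemma 3.** *Let $Q$ be $C$-regular. Then the Hessian of $\hat J$, in the order $x_1,z_1,x_2,z_2,\dots$, is $3C$-regular. For large $M$, the first iteration from the full active set has $\mathcal B_s=\mathcal S$ and accepts $\mathrm{cl}(\mathcal S)$ in Case 1. Afterwards the run copies the run for $J$ from $\mathcal S$, provided that run uses only Case 1 and the standard rule. If that run has margin $1/C$, then $M$ and a margin for the new run can be chosen to depend only on $C$.*

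*Proof.* The map $(x,z)\mapsto(x,z-\sigma\circ x)$ has squared singular values in $[1/3,3]$, which gives regularity. As long as no $z_i$ is active, a solve returns the same $x$, $\alpha$ and objective value as for $J$, together with $z_i=M+\sigma_ix_i$. For large $M$ these values are at least $1$, so no $z_i$ is activated.

At the full active set the multipliers are $q_i+\sigma_iM$ for $x_i$ and $-M$ for $z_i$. The objective value is $J(0)+nM^2/2$. This gives the claim on the first iteration. Under the margin assumption $\|q\|_\infty=O(1)$, and $|J(x)-J(0)|=O(n)$ along the run. A constant $M$ then yields a first decrease of at least $2n$. □

## 3 An exponential recursion that survives perturbation

We use one variable $t_0$ and $m$ blocks $x^1,\dots,x^m\in\mathbb R^6$, and we write $t_k=x^k_6$. Let

$$H=\begin{pmatrix}3&1&0&0&0&0\\1&3&1&0&0&0\\0&1&3&1&0&1\\0&0&1&3&1&0\\0&0&0&1&3&1\\0&0&1&0&1&3\end{pmatrix},\qquad \mu=\begin{pmatrix}1024\\256\\64\\16\\4\\1\end{pmatrix},\qquad c=\begin{pmatrix}4096\\1024\\0\\0\\0\\0\end{pmatrix},$$

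$$J=\tfrac12(t_0+1)^2+\tfrac12\sum_{k=1}^m(x^k-\mu-t_{k-1}c)^\top H^{-1}(x^k-\mu-t_{k-1}c). \tag{4}$$

The row sums of $(H-3I)^2$ are at most $6$, so the spectrum of $H$ lies in $[3-\sqrt6,3+\sqrt6]$. The Hessian of (4) is

$$(I-Z)^\top\mathrm{diag}(1,H^{-1},\dots,H^{-1})\,(I-Z),$$

where $Z$ places $t_{k-1}c$ in block $k$. Since $c_6=0$, we have $Z^2=0$ and $(I-Z)^{-1}=I+Z$. Moreover $\|Z\|=\|c\|$. The Hessian is therefore $C$-regular with $C$ independent of $m$.

Put $\lambda^k=H^{-1}(x^k-\mu-t_{k-1}c)$ and $\lambda^{m+1}=0$. The multipliers of $t_0$ and of block $k$ are

$$\alpha_0=t_0+1-c^\top\lambda^1,\qquad \alpha^k=\lambda^k-(c^\top\lambda^{k+1})\,e_6, \tag{5}$$

where $e_6$ is the sixth unit vector.

For $S\subseteq\{1,\dots,6\}$, Table 2 gives the solution of $x=\mu+H\lambda$ with $x_S=0$ and $\lambda=0$ outside $S$. For the feasible rows it also gives $\varphi=\lambda^\top H\lambda=-\mu^\top\lambda$. Sets are written as strings of digits.

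| $S$ | $\lambda_S$ | $x$ | $\varphi$ |
|---|---|---|---|
| 12 | −352, 32 | (0, 0, 96, 16, 4, 1) | 352256 |
| 2 | −256/3 | (2816/3, 0, **−64/3**, 16, 4, 1) | |
| 23 | −88, 8 | (936, 0, 0, 24, 4, 9) | 22016 |
| 3 | −64/3 | (1024, 704/3, 0, **−16/3**, 4, **−61/3**) | |
| 346 | −25, 3, 8 | (1024, 231, 0, 0, 15, 0) | 1544 |
| 46 | −16/3, −1/3 | (1024, 256, 175/3, 0, **−5/3**, 0) | |
| 456 | −39/7, 5/7, −4/7 | (1024, 256, 405/7, 0, 0, 0) | 608/7 |
| 5 | −4/3 | (1024, 256, 64, 44/3, 0, **−1/3**) | |
| 56 | −11/8, 1/8 | (1024, 256, 513/8, 117/8, 0, 0) | 43/8 |
| 6 | −1/3 | (1024, 256, 191/3, 16, 11/3, 0) | 1/3 |
| ∅ | | (1024, 256, 64, 16, 4, 1) | 0 |

Table 2: The states of one block. Every row satisfies $c^\top\lambda\le0$.

**Lemma 4.** *Consider a solve for (4).*

*(a) If no variable of a block $l>k$ is active, then $\lambda^l=0$ for all $l>k$. All variables of these blocks are positive, except that $x^{k+1}_1$ and $x^{k+1}_2$ have the sign of $1+4t_k$.*

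*(b) Let $t_{k-1}$ be active, and let $S$ be the active part of block $k$. Suppose that $6\in S$ or that no later block has an active variable. Then $x^k$ and $\lambda^k$ are given by row $S$ of Table 2, and block $k$ contributes $\varphi/2$ to $J$.*

*Proof.* In (a), equation (5) gives $\lambda^m=\dots=\lambda^{k+1}=0$ successively. Thus $x^l=\mu+t_{l-1}c$ and $t_l=1$ for $l>k$. In (b) we have $x^k=\mu+H\lambda^k$, and (5) together with (a) shows that $\lambda^k$ vanishes outside $S$. □

Fix $k$. Let $\mathcal P$ consist of $t_0$ and, in each block $l<k$, one of the sets $346$ and $56$. For $k=1$ let $\mathcal U=\{t_0\}$. For $k>1$ let $\mathcal U$ be the set $46$ or $6$ in block $k-1$, according to whether $\mathcal P$ contains $346$ or $56$ there. We write $[S]$ for $\mathcal P$ together with $S$ in block $k$, and $[S\,|\,S']$ if in addition $S'$ is active in block $k+1$.

A **call of level $k$** is a call of the algorithm in which exactly $\mathcal P\setminus\mathcal U$ is fixed, for some such $\mathcal P$, and which reaches the iterate $[23]$.

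**Lemma 5.** *Under the standard rule, a call of level $k$ stops with $[\emptyset]$ five iterations after reaching $[23]$. If $k<m$, two of these iterations make a call of level $k+1$.*

*Proof.* We use downward induction on $k$. Lemma 4 determines all solves below. The blocks $l<k$ are feasible and contribute a constant to $J$. By (5) and $c^\top\lambda^k\le0$, the multipliers of $\mathcal U$ are at least $1/8$, so $\mathcal U$ belongs to every $\mathcal B_s$. First let $k<m$.

*Iteration 1.* At $[23]$ we have $\mathcal B_s=[3]$. Then $x^k_4<0$ and $t_k=-61/3<-1/4$. So (2) yields $\mathcal B=[346\,|\,12]$, which is primal feasible. Since $1544+352256>22016$, Case 3 occurs and $[3]$ is fixed.

Of the four new indices, only index $1$ of block $k+1$ has a negative multiplier. The subproblem thus starts from $[346\,|\,2]$, which (2) turns into $[346\,|\,23]$. This is a call of level $k+1$, and by induction it returns $[346]$.

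*Iteration 2.* At $[346]$ we have $\mathcal B_s=[46]$ and $\mathcal B=[456]$. This set is accepted, because $608/7<1544$.

*Iteration 3.* At $[456]$ we have $\mathcal B_s=[5]$. Now $t_k=-1/3<-1/4$, so $\mathcal B=[56\,|\,12]$. The objective increases, and $[5]$ is fixed. The subproblem starts from $[56\,|\,2]$, which (2) turns into $[56\,|\,23]$. This second call of level $k+1$ returns $[56]$.

*Iterations 4 and 5.* These accept $[6]$ and then $[\emptyset]$. The last set is optimal for the call, because the multipliers of $\mathcal U$ are positive.

For $k=m$, iterations 1 and 3 produce $[346]$ and $[56]$ directly and accept them. The other iterations are unchanged. □

Now start the algorithm from the empty set. The unconstrained minimizer has $t_0=-1$, so $\mathrm{cl}(\emptyset)=[12]$ with $k=1$. The first iteration passes through $[2]$ and accepts $[23]$. Hence the main call has level $1$. By Lemma 5 the calls form a complete binary tree with $2^m-1$ nodes.

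All values, multipliers and objective differences in this run come from a finite set that does not depend on $m$. Those that are inspected are nonzero, and compared sets differ in at most five indices. The run therefore has a margin independent of $m$.

Finally we pass to (3) with $\mathcal S=\emptyset$ and an integer $M$. This does not alter the run from the empty set, since no $z_i$ is ever activated. Lemmas 2 and 3 now give our first main result.

**Theorem 6.** *There are constants $C,\eta>0$ and a finite set $R$ of rationals such that the following holds for every $m\ge1$. There are a $C$-regular matrix $Q$ and a vector $q$ of order $n=12m+2$, with entries in $R$, on which the modified KR-Algorithm with the standard rule, started from $\mathcal N$ or from $\emptyset$, reaches recursion depth $m-1$ and makes at least $2^m$ solves. The same holds for $(Q+E,q+e)$ whenever $E$ is symmetric and $\|E\|_\infty,\|e\|_\infty\le\eta$.*

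The perturbation need not respect the band structure, so the Gaussian model of smoothed analysis is covered.

**Corollary 7.** *In Theorem 6, let the entries of $e$ and the entries of the symmetric matrix $E$ on and above the diagonal be independent centered Gaussians with standard deviation at most $\eta/(2n)$. With probability at least $1-(n+1)\exp(-n/2)$, the perturbed problem is strictly convex and the run makes at least $2^m$ solves.*

*Proof.* Each absolute row sum of $E$, and also $\sum_i|e_i|$, has mean below $\eta/2$. Each is an $\eta/(2\sqrt n)$-Lipschitz function of standard Gaussians. By Gaussian concentration, it exceeds $\eta$ with probability at most $\exp(-n/2)$. □

## 4 Exponentially many descent steps

Theorem 6 leaves the hope that another recursion rule does better. We now construct problems on which the recursion is never invoked.

### 4.1 Cells

A **cell** $g$ has three variables $u_g,v_g,w_g\ge0$ and a weight $\omega_g>0$. Given coefficients $d_g$ and $a_{gg'}$, define the affine functions

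$$f_g=1+u_g-v_g,\qquad p_g=w_g-1+\tfrac54f_g,\qquad h_g=d_g+\sum_{g'}a_{gg'}p_{g'},\qquad r_g=u_g-h_g .$$

For $0<\theta<1$ let

$$J=\tfrac12\sum_g\omega_g\,(f_g^2+\theta p_g^2+\theta^2r_g^2). \tag{6}$$

The variables are recovered from $(f,p,r)$ by

$$w_g=p_g+1-\tfrac54f_g,\qquad u_g=r_g+h_g,\qquad v_g=1+u_g-f_g, \tag{7}$$

so $J$ is strictly convex. We assume that $|d_g|$, $\sum_{g'}|a_{gg'}|$ and $\sum_{g'}|a_{g'g}|\,\omega_{g'}/\omega_g$ are bounded by an absolute constant.

Given an active set, a cell **fires** if both $u_g$ and $v_g$ are active. Put $\bar f_g=1$ if $g$ fires and $\bar f_g=0$ otherwise. Put

$$\bar p_g=\begin{cases}0&\text{if $w_g$ is inactive,}\\ 1/4&\text{if $w_g$ is active and $g$ fires,}\\ -1&\text{if $w_g$ is active and $g$ does not fire,}\end{cases}\qquad \bar h_g=d_g+\sum_{g'}a_{gg'}\bar p_{g'} .$$

**Lemma 8.** *For every active set, the solve satisfies the relations in Table 3. Here $\approx$ means equality up to $O(\theta)$, uniformly in the active set and in the number of cells.*

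| status | values and multipliers |
|---|---|
| $u_g,v_g$ inactive | $u_g\approx\bar h_g$, $\quad v_g\approx\bar h_g+1$ |
| $u_g$ active, $v_g$ inactive | $\alpha(u_g)/(\theta^2\omega_g)\approx-\bar h_g$, $\quad v_g\approx1$ |
| $u_g$ inactive, $v_g$ active | $u_g\approx-1$, $\quad\alpha(v_g)/(\theta^2\omega_g)\approx-\bar h_g-1$ |
| $u_g,v_g$ active | $\alpha(u_g)/\omega_g\approx1$, $\quad\alpha(v_g)/\omega_g\approx-1$ |
| $w_g$ inactive | $w_g\approx1-\frac54\bar f_g$ |
| $w_g$ active | $\alpha(w_g)/(\theta\omega_g)\approx\frac54\bar f_g-1$ |

Table 3: The behaviour of a cell.

*Proof.* Let

$$R_g=\theta^2\omega_gr_g,\qquad P_g=\theta\omega_gp_g-\sum_{g'}a_{g'g}R_{g'},\qquad F_g=\omega_gf_g+\tfrac54P_g .$$

The chain rule gives $\alpha(u_g)=F_g+R_g$, $\alpha(v_g)=-F_g$ and $\alpha(w_g)=P_g$. With $\zeta=\|(f,p,r)\|_\infty$ we have

$$F_g/\omega_g=f_g+O(\theta\zeta),\qquad P_g/(\theta\omega_g)=p_g+O(\theta\zeta).$$

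If $g$ fires, then $f_g=1$. Otherwise $F_g=0$ or $F_g=-R_g$, so $f_g=O(\theta\zeta)$. If $w_g$ is active, then $p_g=\frac54f_g-1$, and otherwise $P_g=0$. Thus $f,p,h$ agree with $\bar f,\bar p,\bar h$ up to $O(\theta\zeta)$.

Next, $r_g=-h_g$ if $u_g$ is active, and $r_g=f_g-1-h_g$ if $v_g$ is active and $u_g$ is not. If both are inactive, then $F_g=R_g=0$ and $r_g=0$. Altogether $\zeta\le O(1)+O(\theta\zeta)$, so $\zeta=O(1)$ for small $\theta$. The table now follows from (7) and the formulas for the multipliers. □

We call a cell **driven** if $\bar h_g\le-2$ and **quiet** if $\bar h_g\ge1$. For such cells and a small constant $\theta$, Table 3 determines all signs.

### 4.2 A threshold network

We use $4m$ gates $(j,\ell)$, with levels $1\le j\le m$ and letters $1\le\ell\le4$. Let $s_{j,\ell}\in\{0,1\}$ indicate whether a gate is on, and let $s_j=\sum_\ell s_{j,\ell}$. These quantities are zero for $j=0$ and $j=m+1$. All gates are updated simultaneously, and at the next time

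$$\begin{aligned}
(j,1)\text{ is on}&\iff s_{j-1,1}+s_{j-1,3}\ge1, &\quad (j,2)\text{ is on}&\iff 2s_{j,1}+s_{j,2}+s_{j+1}\ge2,\\
(j,3)\text{ is on}&\iff s_{j,2}-s_{j+1}\ge1, &\quad (j,4)\text{ is on}&\iff 2s_{j,3}+s_{j,4}+s_{j+1}\ge2.
\end{aligned} \tag{8}$$

A word $\ell_1\ell_2\cdots\ell_k$ stands for the state in which exactly the gates $(j,\ell_j)$ are on. If $W$ is a word in the letters $2$ and $4$, then (8) acts by

$$W1\to W21,\qquad W2\to W3,\qquad W3\to W41,\qquad W4\to W, \tag{9}$$

where a letter in position $m+1$ is omitted.

Let $S_0,S_1,\dots$ be the sets of gates that are on, starting from the word $1$. Let $T_j$ be the time needed to get from $W1$ to $W$ when the last letter has position $j$. By (9), $T_m=4$ and $T_j=2T_{j+1}+4$. So the empty state is first reached at time $T=4(2^m-1)$.

Number the gates by $i=4j+\ell$, and write the rule (8) for gate $i$ as $\sum_{i'}\gamma_{ii'}s_{i'}\ge\tau_i$. To gate $i$ we assign two cells $(i,0)$ and $(i,1)$ of weight $\omega_i=4^{-i}$. The second index is read modulo $2$, and

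$$h_{(i,t)}=4\tau_i-2+4\sum_{i'}\gamma_{ii'}\,p_{(i',t-1)} . \tag{10}$$

Only equal or adjacent levels are coupled, so the assumptions of Lemma 8 hold. Define

$$\mathcal K_t=\{u_g,w_g:\ g=(i,t),\ i\in S_t\},\qquad \mathcal A_t=\mathcal K_{t-1}\cup\{u_g,v_g,w_g:\ g=(i,t),\ i\in S_t\}.$$

**Lemma 9.** *For small $\theta$ and $1\le t\le T$ we have $\mathrm{cl}(\mathcal K_{t-1})=\mathcal A_t$, and at $\mathcal A_t$ we have $\mathcal B_s=\mathcal K_t$.*

*Proof.* At $\mathcal K_{t-1}$ we have $\bar p=-1$ on the cells $(i,t-1)$ with $i\in S_{t-1}$, and $\bar p=0$ elsewhere. By (10), the cells $(i,t)$ with $i\in S_t$ are driven and all other cells are quiet. So the first round of (2) adds exactly $u_g$ and $v_g$ of the driven cells. These cells now fire, while $\bar p$ is unchanged. The second round therefore adds exactly their variables $w_g$, which gives $\mathcal A_t$. (For $t=T$ nothing is added.)

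At $\mathcal A_t$ the firing cells have $\bar p=1/4$, which affects $\bar h$ only on the cells of parity $t-1$. At most one gate per level is on, so each rule in (8) has at most one negative input that is on. Hence these cells have $\bar h\ge2-1$ and remain quiet. By Table 3, $\mathcal A_t$ is primal feasible. Its multipliers are positive on $\mathcal K_t$ and negative on the rest of $\mathcal A_t$. □

We write $J(\mathcal A)$ for the objective value at $\mathrm{KKT}(\mathcal A)$. Heavy cells switch in every step, while the intended progress may be exponentially small. An exact symmetry cancels their contribution.

**Lemma 10.** *If $\theta$ is below an absolute constant, then $J(\mathcal A_{t+1})<J(\mathcal A_t)$ for $1\le t<T$.*

*Proof.* Exchanging the two cells of every gate leaves $J$ invariant. Let $\mathcal B$ be the image of $\mathcal A_{t+1}$ under this exchange, so that $J(\mathcal B)=J(\mathcal A_{t+1})$. The sets $\mathcal A_t$ and $\mathcal B$ differ only in the cells $(i,t)$ with $i\in S_t\triangle S_{t+1}$ and the cells $(i,t-1)$ with $i\in S_{t-1}\triangle S_t$.

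We apply Lemma 1 and Table 3. For $i\in S_t\setminus S_{t+1}$, the cell $(i,t)$ fires in $\mathcal A_t$ and is entirely inactive in $\mathcal B$. It contributes

$$\omega_i\,\big(y(u)-y(v)\big)+O(\theta\omega_i)=-\omega_i+O(\theta\omega_i).$$

In the same way, the cell $(i,t)$ with $i\in S_{t+1}\setminus S_t$ contributes $\omega_i+O(\theta\omega_i)$. A cell $(i,t-1)$ fires in neither set and contributes $O(\theta\omega_i)$.

By (9), the step from $S_t$ to $S_{t+1}$ turns off exactly one gate $i^*$ and turns on at most two gates, both with larger numbers. The previous step changed at most three gates, each at most one level before $i^*$ and so of weight at most $4^8\omega_{i^*}$. Therefore

$$2\,(J(\mathcal A_{t+1})-J(\mathcal A_t))\le\omega_{i^*}\big(-1+\tfrac14+\tfrac1{16}+O(\theta)\big)<0 .\qquad\square$$

Started from $\mathcal K_0$, the algorithm thus visits $\mathcal A_1,\dots,\mathcal A_T$. Since $\mathcal K_T=\emptyset$, one more iteration reaches the unconstrained minimizer. This point is feasible because all cells are quiet, and the last step is a strict descent as well.

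Fix a small rational $\theta$, and multiply each variable of gate $i$ by $\omega_i^{1/2}=2^{-i}$. This changes no sign and no objective value. The Hessian becomes $L^\top DL$, where $D$ is diagonal with entries $1,\theta,\theta^2$ and $L$ is the correspondingly scaled linear part of $(u,v,w)\mapsto(f,p,r)$. By the definitions and (7), both $L$ and $L^{-1}$ couple only equal or adjacent levels and have bounded entries. So the Hessian, of order $24m$, is $C$-regular for an absolute constant $C$. Lemma 3 with $\mathcal S=\mathcal K_0$ gives our second main result.

**Theorem 11.** *There is a constant $C$ such that for every $m\ge1$ there is a problem (1) of order $n=48m$, with $C$-regular $Q$ and rational entries of $O(n)$ bits, on which the modified KR-Algorithm, started from $\mathcal N$, makes at least $4(2^m-1)$ iterations. All of them fall under Case 1, so the bound holds however Cases 2 and 3 are handled.*

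## 5 Extensions and Comments

### 5.1 The safeguard of Júdice and Pires

Call an index **infeasible** if it is inactive with $x_i<0$ or active with $\alpha_i<0$. A **block step** changes the status of all infeasible indices. A **single step** changes the status of the smallest one. (For the largest-index convention, reverse the order below.)

The method from [11] records the least number of infeasible indices seen so far. At the start, and whenever this record improves, it makes a block step. It allows at most $\nu$ further block steps without improvement, where $\nu$ is a parameter. After that it makes single steps until the record improves again.

**Theorem 12.** *There are constants $C,\eta>0$ such that for all $m\ge1$ and $\nu\ge0$ there is a problem (1) of order $n=6(2m+\nu+1)$, with $C$-regular $Q$ and $\|q\|_\infty\le C$, on which this method, started from $\mathcal N$, makes at least $2^m$ steps. The same holds after any perturbation as in Theorem 6.*

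*Proof.* We use cells of weight $1$, arranged in layers $0,\dots,\nu+m$. Layers $0,\dots,\nu$ have one cell each, and the others have two. Put $h_g=-2$ in layer $0$. In every other layer put $h_g=2+4\sum_{g'}p_{g'}$, summing over the preceding layer. Number the variables cell by cell, beginning with the last layer, and in the order $w,v,u$ within a cell.

*Claim.* Suppose that no variable in the layers $j,j+1,\dots$ is active and that layer $j$ is driven. Then single steps act within these layers until none of their indices is infeasible. At that point exactly the variables $u_g$ of layer $j$ are active in them. If $j$ is not the last layer, the hypothesis occurs on the way for layer $j+1$, once for each cell of layer $j$.

We use downward induction and Table 3. Let $g$ be the first cell of layer $j$. Successively $v_g$, $u_g$ and $w_g$ become active, and then $v_g$ is released. Until this release all later layers are quiet. Now $\bar p_g=-1$, so layer $j+1$ is driven and the induction hypothesis applies. Next $w_g$ is released. Layer $j+1$ becomes quiet, and its variables $u$ are released. Only $u_g$ remains, with a positive multiplier. The second cell, if present, then goes through the same steps. This proves the claim. For $j\le\nu+1$ the process takes at least $2^m$ steps.

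We index the cells of the first $\nu+1$ layers by their layer, and apply (3) with $\mathcal S=\{v_0\}$. As in the proof of Lemma 3, the first block step leads from the full set to $\{v_0\}$, and the variables $z_i$ play no further role. The set $\{v_0\}$ has the single infeasible index $u_0$. The record cannot improve again before termination.

Hence between $1$ and $\nu+1$ block steps follow, and then only single steps. By Table 3 the block steps run through

$$\{u_0,v_0\},\ \{u_0,w_0\},\ \{u_0,u_1,v_1\},\ \{u_0,u_1,w_1\},\ \{u_0,u_2,v_2\},\ \dots$$

They end at $\{u_0,u_j,v_j\}$ or $\{u_0,u_j,w_j\}$ with $j\le\nu$. Two single steps lead from the first of these sets to the second, where the claim applies to layer $j+1$.

Throughout this part of the run every cell is driven or quiet. For fixed $\theta$, Lemma 8 gives a constant margin, and Lemma 2 completes the proof. □

### 5.2 Small condition numbers

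The bound on the condition number in Theorems 6 and 11 cannot be replaced by an arbitrary number above $1$.

**Proposition 13.** *If $n\ge2$ and $\mathrm{cond}(Q)\le2.9$, then from any starting set the modified KR-Algorithm uses only Case 1 and stops after $O(n\log n)$ iterations.*

*Proof.* Scale the spectrum of $Q$ into $[1,\kappa]$ with $\kappa=2.9$, and write $\|d\|_Q^2=d^\top Qd$. Consider an iteration from $[x,\alpha]$. Let $y^{-1}=x$, let $y^0=\mathrm{KKT}(\mathcal B_s)$, and let $y^1,y^2,\dots$ be the further solves in (2). With $d^k=y^k-y^{k-1}$, minimization over nested subspaces gives

$$2\,(J(x)-J(y))=\|d^0\|_Q^2-\sum_{k\ge1}\|d^k\|_Q^2 .$$

Let $\mathcal V$ be the set added after $y^k$. Then $d^k_{\mathcal V}\le y^k_{\mathcal V}\le0$ and $(Qd^k)_{\mathcal V}\ge0$. Hence

$$\|y^k_{\mathcal V}\|\le\|(I-Q/\sqrt\kappa)\,d^k\|\le(1-\kappa^{-1/2})\,\|d^k\|_Q .$$

Comparing $y^{k+1}$ with the point obtained by setting $y^k_{\mathcal V}$ to zero yields

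$$\|d^{k+1}\|_Q^2\le\kappa\|y^k_{\mathcal V}\|^2\le\rho\,\|d^k\|_Q^2,\qquad\rho=(\sqrt\kappa-1)^2<\tfrac12 .$$

Let $[x^*,\alpha^*]$ be optimal and put $\alpha^-=\min(\alpha,0)$. We have $\|d^0\|_Q^2\ge\|\alpha^-\|^2/\kappa$, and strong convexity gives $2(J(x)-J(x^*))\le\|\alpha^-\|^2$. So every iteration removes at least the fraction $(1-2\rho)/((1-\rho)\kappa)$ of the objective gap. In particular, only Case 1 occurs.

We finish with a proximity argument in the style of Tardos [20]. Call $i$ *misplaced* if $i\in\mathcal A$ and $x_i^*>0$, or if $i\notin\mathcal A$ and $\alpha_i^*>0$. Put $\delta=\|x-x^*\|$. The gap equals $x^\top\alpha^*+\frac12\|x-x^*\|_Q^2$, which lies between $\delta^2/2$ and $3\kappa\delta^2/2$.

Every misplaced index has $x_i^*+\alpha_i^*\le\kappa\delta$. Only misplaced indices contribute to $(x-x^*)^\top(\alpha-\alpha^*)\ge\delta^2$. So if $\delta>0$, one of them has $x_i^*+\alpha_i^*\ge\delta/((1+\kappa)\sqrt n)$. After $O(\log n)$ further iterations this index is never misplaced again. This can happen at most $n$ times. □

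**Remark 1.** The problems of Theorem 6 are easy. Their condition number is bounded, and strict complementarity holds with a constant margin. Projected gradient steps from the origin therefore identify the optimal set after $O(\log n)$ iterations. Nor is the exponential time spent on the last digits. Throughout the first recursive call $x^1_3$ is fixed at $0$, while its optimal value in (4) is $64$.

**Remark 2.** Theorem 11 covers the variant that returns early from subproblems [10, Remark 5]. Dropping the safeguard altogether does not help either. The proof of Lemma 9 applies to a single gate that stays on whenever it is on. This gives a problem with six variables on which the iteration $\mathcal A\leftarrow\mathrm{cl}(\mathcal B_s)$ has a cycle of length two.

**Remark 3.** The constants were chosen to keep the proofs short, and they are large. For (4), the estimate $\mathrm{cond}(H)(1+\|c\|)^4$ bounds the condition number by $4\cdot10^{15}$, and $\eta$ is correspondingly small. Our results concern growth in $n$ and make no claim about particular test sets.

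## 6 Conclusion

The modified KR-Algorithm is not polynomial, whatever recursion rule it uses, even for band matrices of bounded condition number. With the rule implemented in [10], exponential runs fill a neighbourhood whose radius does not shrink with the dimension. The same is true for the method of Júdice and Pires. Bounded conditioning, sparsity and small random perturbations therefore cannot, even together, guarantee a polynomial running time for these two methods.

Theorem 11 also shows that any polynomial variant built on the trial step from [10] and started from the full active set must sometimes reject a trial point that decreases the objective. The smallest condition number at which exponential runs appear remains open. By Proposition 13 and Theorem 11, it is finite and at least $2.9$.
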